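\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\noindent{\it #1.}\ }

\begin{document}
\title{Minimax estimation of the reaction coefficient of a small-noise parabolic SPDE from $n$ point values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We study a linear parabolic stochastic partial differential equation (SPDE) on $[0,T]\times[0,1]$ with Dirichlet boundary conditions and a known small noise level $\epsilon$. The solution is observed without measurement error at $n\ge2$ space-time points, which may be chosen freely and sequentially. Suppose that the diffusivity $\theta_2$ and the advection coefficient are known, and that the unknown initial value lies in a small $H^1_0$-ball around a positive profile such as $y(1-y)$. We prove that, for fixed $n$, the minimax error for the reaction coefficient has the exact order $\epsilon^{(8n-12)/(8n-7)}$. If $n\ge3$ and the points must keep a fixed distance from the boundary, the order is $\epsilon^{(4n-8)/(4n-5)}$, which is strictly worse. For growing $n$, the parametric order $\epsilon$ becomes attainable at the sharp threshold $n\sim\{\log(1/\epsilon)/(4\pi^2\theta_2T)\}^{1/2}$. When all three coefficients are unknown and the initial value has at least two non-zero modes, we locate the local minimax threshold within a factor of two.

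\section{Introduction}

Consider the linear parabolic SPDE
\begin{align}
&dX_t(y)=A_\theta X_t(y)\,dt+\epsilon\,dB_t(y),\qquad
A_\theta=\theta_2\partial_y^2+\theta_1\partial_y+\theta_0,\qquad (t,y)\in[0,T]\times[0,1],\label{spde}\\
&X_t(0)=X_t(1)=0,\qquad X_0=\xi.\nonumber
\end{align}
Here $T>0$ is fixed, $\epsilon\in(0,1]$ is known, $\theta_2>0$, and $B$ is a cylindrical Brownian motion in $L^2((0,1),e^{\theta_1y/\theta_2}dy)$. The initial value $\xi\in H_0^1(0,1)$ is deterministic and unknown.

Inference for (\ref{spde}) from a fine grid at a fixed noise level was studied by Bibinger and Trabs (2020) and Hildebrandt and Trabs (2021). In that regime the reaction coefficient $\theta_0$ cannot be estimated consistently. Kaino and Uchida (2021) let $\epsilon\to0$ and gave a two-step procedure based on thinned data. It first estimates $(\theta_1,\theta_2)$, and then estimates $\theta_0$ with an error of order $\epsilon$. Tonaki et al.\ (2022, 2026) extended the method to two space dimensions. Minimax lower bounds for linear SPDEs are known for grids (Hildebrandt and Trabs, 2021), for local measurements in continuous time (Altmeyer et al., 2024) and for observations with measurement noise (Pasemann and Rei\ss, 2025). In these works the observation scheme is prescribed, and the data are either continuous or growing in number.

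This paper asks how far the data can be thinned. Under the balance conditions of Kaino and Uchida (2021), the first step has error $o_p(\epsilon^2)$, so the second step behaves as if $(\theta_1,\theta_2)$ were known. That second step reads more than $\epsilon^{-4}$ values of the solution. We isolate it, allow $n$ values at arbitrary points, and minimize the maximal error over all estimators and all sequential choices of the points. For known $(\theta_1,\theta_2)$, and for a bounded set of initial values with non-empty interior that satisfies a positivity condition, the minimax error is
\[
\max\Big\{\epsilon,\ \epsilon^{\frac{8n-12}{8n-7}}\exp\Big(-\frac{5\pi^2\theta_2T(2n-1)^2}{8n-7}\Big)\Big\}
\]
up to factors polynomial in $n$, simultaneously for all $n\ge2$ and $\epsilon\in(0,1]$. Thus two values give the error $\epsilon^{4/9}$, three values give $\epsilon^{12/17}$, and no fixed number gives $\epsilon$. The number needed for the error $\epsilon$ is of order $\sqrt{\log(1/\epsilon)}$, and we find its leading constant. High frequency methods usually compute their quadratic variations away from the boundary. For fixed $n\ge3$, we show that staying away from the boundary costs a power of $\epsilon$ in our problem.

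The closest result on a small number of samples that we know of is deterministic. Katz et al.\ (2025) recover eigenvalues of a parabolic equation from $2N$ equispaced samples of one trace in a fixed time window. They show that the first-order sensitivity to finitely many neglected modes is $O(e^{-cN^2})$. DeVore and Zuazua (2014) choose sampling times to recover the initial value of a known heat equation. We are not aware of an earlier lower bound for a coefficient of (\ref{spde}) that holds over all choices of the observation points.

Several ideas in the proofs come from elsewhere. Our design is a Gaussian quadrature rule for the heat kernel, and such rules were studied by Barrow (1976, 1977). The lower bound starts from Sturm's theorem that heat flow creates no sign changes, together with the fact that a point source adds at most two. Kalai et al.\ (2010) used this count for mixtures of normal laws. A quantitative form of Sturm's oscillation theorem for a function of one variable is due to Steinerberger (2018). The use of a Gaussian prior against sequential designs is familiar from information-based complexity (Traub et al., 1988). The main new ingredient is Proposition~\ref{prop}, a space-time interpolation inequality for heat potentials of $n$ signed point sources which is uniform in their positions and weights.

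Section 2 defines the estimator and states the results, including bounds for the case where all three coefficients are unknown. Section 3 gives two examples, and Section 4 contains the proofs.

\section{Estimation from $n$ point values}

Put
\[
\eta=\frac{\theta_1}{\theta_2},\qquad \omega=\pi^2\theta_2,\qquad \gamma=\theta_0-\frac{\theta_1^2}{4\theta_2},\qquad
\rho(y)=\sin\pi y,\qquad \phi_k(y)=\sqrt2\sin\pi ky .
\]
The functions $e_k(y)=e^{-\eta y/2}\phi_k(y)$ satisfy $A_\theta e_k=-\lambda_ke_k$ with $\lambda_k=\omega k^2-\gamma$. No sign condition on $\lambda_1$ is needed. With $\xi=\sum_k\xi_ke_k$ and independent Brownian motions $w_k$, the solution of (\ref{spde}) is the continuous random field given by
\begin{gather*}
Y_t(y):=e^{\eta y/2}X_t(y)=u(t,y)+\epsilon Z_t(y),\\
u(t,y)=\sum_{k\ge1}\xi_ke^{-\lambda_kt}\phi_k(y),\qquad
Z_t(y)=\sum_{k\ge1}\phi_k(y)\int_0^te^{-\lambda_k(t-s)}dw_k(s).
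\end{gather*}
We write $G_t(y,y')=\sum_ke^{-\omega k^2t}\phi_k(y)\phi_k(y')$ for the Dirichlet heat kernel of $\theta_2\partial_y^2$, and also $G_t$ for the corresponding operator.

A {\it design of size $n$} chooses points $z_i=(t_i,y_i)\in[0,T]\times(0,1)$, $i=1,\dots,n$, one after another and observes $X_{t_i}(y_i)$. Each $z_i$ is a measurable function of the values observed before and of an independent random seed. Designs and estimators may depend on $\epsilon$.

Until Theorem~\ref{th3}, $\theta_1$ and $\theta_2$ are known, $\theta_0$ lies in a compact interval $\Theta_0$ of positive length, and $\xi$ lies in a set $\mathcal X\subset H_0^1(0,1)$. Estimating $\theta_0$ is then the same as estimating $\gamma$ in a translate $\Gamma$ of $\Theta_0$. Define
\[
R_n(\epsilon)=\inf\ \sup_{\theta_0\in\Theta_0,\ \xi\in\mathcal X}E_{\theta_0,\xi}|\hat\theta_0-\theta_0|,
\]
where the infimum is over all designs of size $n$ and all estimators. We use the following conditions.

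\medskip
\noindent[B1] $\mathcal X$ has non-empty interior in $H_0^1(0,1)$.

\smallskip
\noindent[B2] $\mathcal X$ is bounded in $H_0^1(0,1)$, and there is $c>0$ such that $u(t,y)\ge c\rho(y)$ on $[T/2,T]\times[0,1]$ for all $\theta_0\in\Theta_0$ and $\xi\in\mathcal X$.

\medskip
\noindent
Both conditions hold for a small ball around any $\xi^*\in H_0^1(0,1)$ that dominates a positive multiple of $\rho$. Indeed, $G_t$ preserves positivity, $G_t\rho=e^{-\omega t}\rho$ and $|\phi_k|\le\sqrt2k\rho$. This covers the multiples of $y(1-y)$ used by Kaino and Uchida (2021).

We now construct the estimator. For $0<\tau\le\min\{T/2,1/4\}$, let $y_0=\sqrt\tau$ and consider the probability measure
\[
\nu_\tau(dy)=e^{\omega\tau}G_\tau(y_0,y)\frac{\rho(y)}{\rho(y_0)}\,dy .
\]
Its Gaussian quadrature rule in the variable $\cos\pi y$ consists of nodes $y_1,\dots,y_{n-1}\in(0,1)$ and weights $p_1,\dots,p_{n-1}>0$ such that
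\[
\int P(\cos\pi y)\,\nu_\tau(dy)=\sum_{j=1}^{n-1}p_jP(\cos\pi y_j)
\]
for all polynomials $P$ of degree at most $2n-3$. We observe the solution at $(T,y_0)$ and at $(T-\tau,y_j)$, $1\le j\le n-1$, and set
\[
V_0=\frac{Y_T(y_0)}{\rho(y_0)},\qquad V_1=e^{-\omega\tau}\sum_{j=1}^{n-1}p_j\frac{Y_{T-\tau}(y_j)}{\rho(y_j)} .
\]
This design is not sequential. The minimum contrast estimator is
\begin{equation}\label{est}
\hat\gamma\in\mathop{\rm arg\,min}_{\gamma'\in\Gamma}|V_0-e^{\gamma'\tau}V_1|,\qquad
\hat\theta_0=\hat\gamma+\frac{\theta_1^2}{4\theta_2}.
\end{equation}
Finally, let
\[
\beta_n=e^{-\omega(2n-1)^2T},\qquad
\tau_n=\min\big\{1,(\epsilon/\beta_n)^{4/(8n-7)}\big\},\qquad
r_n(\epsilon)=\epsilon\,\tau_n^{-5/4}.
\]
The quantity $r_n(\epsilon)$ is the rate displayed in Section 1.

\begin{theorem}\label{th1}
Let $\theta_1,\theta_2$ be known. The following statements hold for all $n\ge2$ and $\epsilon\in(0,1]$, with positive constants $c,c_0,C$ that depend on neither.
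\begin{enumerate}
\item[(i)] Under {\rm[B1]}, $R_n(\epsilon)\ge c\,n^{-17}r_n(\epsilon)$.
\item[(ii)] Under {\rm[B2]}, the estimator (\ref{est}) with $\tau=c_0n^{-2}\tau_n$ has maximal risk at most $Cn^{5/2}r_n(\epsilon)$.
\end{enumerate}
In particular, under {\rm[B1]} and {\rm[B2]}, $R_n(\epsilon)\asymp\epsilon^{(8n-12)/(8n-7)}$ as $\epsilon\to0$ for every fixed $n\ge2$.
\end{theorem}

The powers of $n$ have not been optimized. They do not affect the following threshold. Put
\[
n_\epsilon=\sqrt{\frac{\log(1/\epsilon)}{4\pi^2\theta_2T}} .
\]

\begin{corollary}\label{cor}
Let $\theta_1,\theta_2$ be known, assume {\rm[B1]} and {\rm[B2]}, and fix $\kappa\in(0,1)$. Let $\epsilon\to0$, with $n$ depending on $\epsilon$. If $2\le n\le(1-\kappa)n_\epsilon$, then $R_n(\epsilon)/\epsilon\to\infty$. If $n\ge(1+\kappa)n_\epsilon$, then $R_n(\epsilon)\asymp\epsilon$.
\end{corollary}

For fixed $n$, the first point of our design approaches the boundary as $\epsilon\to0$. No optimal design can stay away from the boundary when $n\ge3$. To state this, let $R_n^\delta(\epsilon)$ be the minimax risk when all points must lie in $[0,T]\times[\delta,1-\delta]$.

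\begin{theorem}\label{th2}
Let $\theta_1,\theta_2$ be known and assume {\rm[B1]} and {\rm[B2]}. For fixed $n\ge3$ and $\delta\in(0,1/2)$,
\[
R_n^\delta(\epsilon)\asymp\epsilon^{(4n-8)/(4n-5)}\qquad\text{as }\epsilon\to0 .
\]
\end{theorem}

Now let all three coefficients be unknown. Fix $\theta^*\in\mathbb R^2\times(0,\infty)$ and $\xi^*\in H_0^1(0,1)$. Let $\bar R_n(\epsilon)$ be the minimax value of $E|\hat\theta-\theta|$, over designs of size $n$, on the set
\[
\mathcal U=\{(\theta,\xi):|\theta-\theta^*|\le r_0,\ \|\xi-\xi^*\|_{H_0^1}\le r_0\}.
\]

\begin{theorem}\label{th3}
Assume that $\xi^*$ has at least two non-zero coefficients in the eigenbasis of $A_{\theta^*}$. Fix $\kappa\in(0,1)$ and compute $n_\epsilon$ with $\theta_2=\theta_2^*$. If $r_0>0$ is small enough, the following statements hold as $\epsilon\to0$.
\begin{enumerate}
\item[(i)] For every fixed $n=9k+3$, $k\ge1$, there are $c,C>0$ such that
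\[
c\,\epsilon^{1-5/(8n-7)}\le\bar R_n(\epsilon)\le C\epsilon^{1-27/(4n+15)} .
\]
\item[(ii)] If $2\le n\le(1-\kappa)n_\epsilon$, then $\bar R_n(\epsilon)/\epsilon\to\infty$. If $n\ge(2+\kappa)n_\epsilon$, then $\bar R_n(\epsilon)=O(\epsilon)$.
\end{enumerate}
\end{theorem}

The loss in the exponent is therefore still of order $1/n$, and the threshold is still of order $\sqrt{\log(1/\epsilon)}$. We do not determine the exact exponent or the exact threshold constant in this case.

\section{Examples}

\subsection{Example 1}
Let $n=2$. Since $\rho(y)\cos\pi y$ is a multiple of $\phi_2$, the single node is given by
\[
\cos\pi y_1=e^{-3\omega\tau}\cos\pi y_0,\qquad\text{so that}\quad y_1\sim\sqrt{(1+6\theta_2)\tau}\quad(\tau\to0).
\]
When the contrast in (\ref{est}) has a unique zero in $\Gamma$, the estimator of $\lambda_1=\omega-\gamma$ is
\begin{equation}\label{two}
\hat\lambda_1=\frac1\tau\log\frac{X_{T-\tau}(y_1)/e_1(y_1)}{X_T(y_0)/e_1(y_0)} .
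\end{equation}
The position of $y_1$ removes the second mode from the mean of $V_0-e^{\gamma\tau}V_1$. The error bound consists of a bias of order $\tau$ and a noise term of order $\epsilon\tau^{-5/4}$, which balance at $\tau\asymp\epsilon^{4/9}$. Table 1 lists the exponents for some other values of $n$.

\begin{table}[h]
\caption{Exponent of $\epsilon$ in the minimax risk for $\theta_0$, with $\theta_1,\theta_2$ known}
\begin{center}
\begin{tabular}{l|ccccc}\hline
$n$&2&3&4&5&10\\\hline
all designs (Theorem 1)&4/9&12/17&4/5&28/33&68/73\\
interior designs (Theorem 2)&&4/7&8/11&4/5&32/35\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Example 2}
The second simulation study of Kaino and Uchida (2021) has $\theta=(3.1,1,0.2)$, $T=1$ and $\xi(y)=2.8y(1-y)$. Here $\beta_2\approx2\times10^{-8}$, so $r_2(\epsilon)=\epsilon$ at all the noise levels of that study. This suggests that two values are already informative.

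Take $y_0=y_1=1/2$ and $\tau=0.8$ in (\ref{two}). This choice also removes the second mode. Linearizing the logarithm gives a bias of about $0.008$ in absolute value and a standard deviation of about $0.65\epsilon$. For comparison, they report the standard deviation $0.055$ at $\epsilon=0.1$, with $5\times10^6$ values in the second step. Our figures come from a first-order calculation with known $(\theta_1,\theta_2)$, whereas theirs come from a simulation in which $(\theta_1,\theta_2)$ is estimated.

\section{Proofs}

Throughout, $m=2n-2\ge2$, and $g_t$ is the density of $N(0,2\theta_2t)$. In Sections 4.1--4.3, positive constants $c,C,C_0,C_1,\dots$ do not depend on $n$, on $\epsilon$ or on the design.

\subsection{An inequality for $n$ point sources}

Fix points $z_i=(t_i,y_i)\in[0,T]\times(0,1)$ and real weights $a_i$, $1\le i\le n$. Define
\begin{gather*}
\psi(s,y)=\sum_{i:\,t_i>s}a_iG_{t_i-s}(y_i,y),\qquad
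\mu_k=\sum_{i=1}^na_ie^{-\omega k^2t_i}\phi_k(y_i),\qquad
L=\beta_n^{-1}\Big(\sum_{k=1}^{m+1}\mu_k^2\Big)^{1/2}.
\end{gather*}
The symbols $\iint$ and $\|\psi\|$ denote the integral and the $L^2$-norm over $(0,T)\times(0,1)$. For a linear statistic with weights $a_i$, the integral $\iint|\psi|\rho$ will bound the sensitivity to $\theta_0$, while $\|\psi\|$ will measure the noise and $L$ the sensitivity to $\xi$.

\begin{proposition}\label{prop}
There is $C_0\ge11$, depending only on $\theta_2$ and $T$, such that for all $\sigma\in(0,1]$,
\[
\iint|\psi|\rho\le2n\,\sigma^{5/4}\|\psi\|+3n\,(C_0m^4)^m\sigma^{1-m}L .
\]
\end{proposition}

We say that a finite signed measure on $(0,1)$ has at most $l$ sign changes if $(0,1)$ can be partitioned into at most $l+1$ intervals, single points being allowed, on each of which the measure is non-negative or non-positive. Functions are identified with measures. Adding an atom raises the number of sign changes by at most two. We use the following classical fact.

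\medskip
\noindent(S) {\it If $\nu$ has at most $l$ sign changes, then so has $G_t\nu$ for every $t>0$.}
\medskip

\noindent
This is the variation diminishing property of totally positive kernels (Karlin, 1968, Chapter 5), and $G_t$ is totally positive by Karlin and McGregor (1959). Note also that $G_t\nu$ is real analytic on $[0,1]$, and that it is not identically zero if $\nu\ne0$.

Call $s$ {\it regular} if $0<s<\max_it_i$ and $s\notin\{t_1,\dots,t_n\}$. For such $s$, put $\ell(s)=\min\{t_i-s:t_i>s\}$.

\begin{lemma}\label{l1}
For each regular $s$ there is a set $S_s\subset[-1,1]$ with at most $m$ elements such that the function $d_s(y)=\min\{1,{\rm dist}(\cos\pi y,S_s)\}$ satisfies
\[
\int_0^1|\psi(s,y)|\,d_s(y)^m\rho(y)\,dy\le3^mL .
\]
\end{lemma}

\pf{Proof}
We may assume that $\psi(s,\cdot)\not\equiv0$. Let $\mathcal V$ be the span of the functions $e^{-\omega k^2t}\phi_k(y)$, $k\le m+1$, on $\mathbb R\times[0,1]$. At any fixed time, its elements are exactly the functions $\rho(y)P(\cos\pi y)$ with $\deg P\le m$. We first find $w\in\mathcal V\setminus\{0\}$ such that
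\begin{equation}\label{w}
w(s,y)\psi(s,y)\ge0\quad\text{for all }y,\qquad w(z_i)=0\quad\text{whenever }t_i<s .
\end{equation}

Let $n'$ be the number of indices with $t_i<s$. The function $\psi(s,\cdot)$ is obtained from a single atom by applying operators $G_t$ and adding $n-n'-1$ further atoms. By (S), it has at most $m-2n'$ sign changes. Let $\varsigma:(0,1)\to\{-1,1\}$ be constant on the corresponding intervals, with $\varsigma\psi(s,\cdot)\ge0$. In the dual space $\mathcal V^*$, consider the cone of finite non-negative combinations of the functionals
\[
w\mapsto\varsigma(y)w(s,y)\quad(0<y<1),\qquad w\mapsto\pm w(z_i)\quad(t_i<s).
\]
If this cone is not all of $\mathcal V^*$, it lies in a closed half-space through the origin, and this gives (\ref{w}).

Suppose that the cone is all of $\mathcal V^*$. Then it contains $w\mapsto-\int\psi(s,y)w(s,y)dy$. Hence there are real numbers $c_i$ and a measure $\nu$, equal to $\psi(s,y)dy$ plus finitely many atoms with the signs $\varsigma$, such that
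\[
\int w(s,\cdot)\,d\nu+\sum_{t_i<s}c_iw(z_i)=0\qquad\text{for all }w\in\mathcal V .
\]
The left side equals $\int f(y)w(-1,y)dy$, where $f=G_{s+1}\nu+\sum_{t_i<s}c_iG_{t_i+1}(y_i,\cdot)$. The measure $\nu$ has at most $m-2n'$ sign changes. The function $f$ arises from it by applying operators $G_t$ and adding $n'$ atoms, so it has at most $m$ sign changes. Moreover $f\not\equiv0$, because each $G_t$ is injective and atoms cannot cancel a non-zero density. We can thus choose $P\not\equiv0$ of degree at most $m$ with $f(y)P(\cos\pi y)\ge0$. Then $\int f(y)\rho(y)P(\cos\pi y)dy>0$, a contradiction. This proves (\ref{w}).

Normalize $w$ by $\|w(s,\cdot)\|_{L^2}=1$, so that $\|w(0,\cdot)\|_{L^2}\le\beta_n^{-1}$. By (\ref{w}) and the Cauchy--Schwarz inequality,
\[
\int_0^1|\psi(s,y)||w(s,y)|\,dy=\sum_{t_i>s}a_iw(z_i)=\sum_{i=1}^na_iw(z_i)\le L .
\]
Write $w(s,y)=\rho(y)P(\cos\pi y)$. The normalization gives $|P(x_*)|\ge1$ for some $x_*\in[-1,1]$. If $\zeta_j$ are the complex roots of $P$, then for $x\in[-1,1]$,
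\[
|P(x)|\ge\prod_j\frac{|x-\zeta_j|}{|x_*-\zeta_j|}\ge\prod_j\frac{|x-\zeta_j|}{2+|x-\zeta_j|}\ge\prod_j\frac{\min\{1,|x-\zeta_j|\}}3 .
\]
Let $S_s$ consist of the points of $[-1,1]$ nearest to the $\zeta_j$. Then $|P(\cos\pi y)|\ge(d_s(y)/3)^m$, and the lemma follows.
\qed

The next lemma replaces $d_s$ by a weight without zeros. Put $\Delta_\ell(y)=\sqrt\ell\,\rho(y)+\ell$. In the variable $\cos\pi y$, this is the order of the distance over which heat spreads in time $\ell$.

\begin{lemma}\label{l2}
There is $C_0\ge11$, depending only on $\theta_2$ and $T$, such that for each regular $s$,
\[
\int_0^1|\psi(s,y)|\,\Delta_{\ell(s)}(y)^m\rho(y)\,dy\le(C_0m^4)^mL .
\]
\end{lemma}

\pf{Proof}
Let $t'<t$ be consecutive elements of $\{0,t_1,\dots,t_n\}$, and define
\[
F(\ell)=\int_0^1|\psi(t-\ell,y)|\Delta_\ell(y)^m\rho(y)\,dy,\qquad0<\ell<t-t' .
\]
The function $F$ is bounded, since $\int|\psi(s,y)|dy\le\sum_i|a_i|$. Fix $\ell$, put $s=t-\ell$, and let
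\[
\mathcal E=\{y:d_s(y)<\alpha\Delta_\ell(y)\},\qquad\text{where }0<\alpha\le\min\{1/2,(\sqrt T+T)^{-1}\}.
\]
By Lemma~\ref{l1}, the complement of $\mathcal E$ contributes at most $(3/\alpha)^mL$ to $F(\ell)$.

We next bound the length of $\mathcal E$. For $y,y^*\in[0,1]$ and $d=|y-y^*|$, concavity of $\rho$ gives
\[
|\cos\pi y-\cos\pi y^*|=2\rho\Big(\frac{y+y^*}2\Big)\sin\frac{\pi d}2\ge2d\max\Big\{\frac{\rho(y)}2,d\Big\}\ge\frac{d(\rho(y)+d)}2 .
\]
The last expression is at least $\alpha\Delta_\ell(y)$ when $d\ge\sqrt{2\alpha\ell}$. Since $\alpha\Delta_\ell\le1$, it follows that $|\mathcal E|\le2m\sqrt{2\alpha\ell}$.

We also need the bound
\begin{equation}\label{ker}
G_h(y',y)\rho(y)\le C\rho(y')\Big(1+\frac{|y-y'|^2}h\Big)g_h(y-y').
\end{equation}
To prove it, assume by symmetry that $y'\le1/2$, so that $\rho(y')\ge2y'$. Comparison with the half-line gives $G_h(y',y)\le g_h(y-y')\min\{1,yy'/(\theta_2h)\}$. We use $\rho(y)\le\pi y$. If $y\le2y'$, the first entry of the minimum gives (\ref{ker}). If $y>2y'$, then $y\le2|y-y'|$ and the second entry gives it.

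Now take $h=\ell/m^2$. We have
\[
\Delta_\ell(y)\le\Delta_\ell(y')\big(1+\pi|y-y'|/\sqrt\ell\big),\qquad
\Delta_\ell^m\le(1-m^{-2})^{-m}\Delta_{\ell-h}^m\le2\Delta_{\ell-h}^m .
\]
Hence $\Delta_\ell(y)^m\le2\Delta_{\ell-h}(y')^me^{\pi|y-y'|/\sqrt h}$. Together with (\ref{ker}), this yields
\[
G_h(y',y)\Delta_\ell(y)^m\rho(y)\le C_1h^{-1/2}\Delta_{\ell-h}(y')^m\rho(y').
\]
Since $\psi(s,\cdot)=G_h\psi(s+h,\cdot)$, the set $\mathcal E$ contributes at most $C_1h^{-1/2}|\mathcal E|F(\ell-h)$ to $F(\ell)$. Therefore
\[
F(\ell)\le(3/\alpha)^mL+2C_1m^2\sqrt{2\alpha}\,\sup F .
\]
Choose $\alpha=cm^{-4}$ with $c$ so small that the coefficient of $\sup F$ is at most $1/2$. As $F$ is bounded, we get $\sup F\le2(3/\alpha)^mL$.
\qed

\pf{Proof of Proposition~\ref{prop}}
Put $\Lambda=(C_0m^4)^mL$, which bounds the integrals in both lemmas. Let $s$ be regular and $\ell=\ell(s)$. If $\ell\ge\sigma$, Lemma~\ref{l2} and $\Delta_\ell\ge\ell$ give
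\[
\int_0^1|\psi(s,y)|\rho(y)\,dy\le\ell^{-m}\Lambda .
\]
If $\ell<\sigma$, let $\mathcal E=\{y:d_s(y)<\sigma,\ \Delta_\ell(y)<\sigma\}$. On $\mathcal E$ we have $\rho<\sigma/\sqrt\ell$. The substitution $x=\cos\pi y$ gives $\int_{\mathcal E}\rho\,dy\le2m\sigma/\pi$. Thus $\int_{\mathcal E}\rho^2dy\le m\sigma^2\ell^{-1/2}$. Applying the two lemmas outside $\mathcal E$ and the Cauchy--Schwarz inequality on $\mathcal E$, we obtain
\[
\int_0^1|\psi(s,y)|\rho(y)\,dy\le2\sigma^{-m}\Lambda+(m\sigma^2\ell^{-1/2})^{1/2}\|\psi(s,\cdot)\|_{L^2}.
\]
The regular times form at most $n$ intervals, and $\ell(s)$ has slope $-1$ on each. Also $\psi(s,\cdot)=0$ for $s\ge\max_it_i$. Integration in $s$ therefore gives
\[
\iint|\psi|\rho\le n\Lambda\sigma^{1-m}\Big(\frac1{m-1}+2\Big)+(2nm\sigma^{5/2})^{1/2}\|\psi\|,
\]
and the claim follows from $2\le m\le2n$.
\qed

\subsection{The lower bound}

\begin{lemma}\label{l3}
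Assume {\rm[B1]}, and let $D$ be $(0,1)$ or $[\delta,1-\delta]$. Suppose that $K\ge1$ and that
\begin{equation}\label{K}
\iint|\psi|\rho\le K\big(\epsilon\|\psi\|+(m+1)^{-3}\beta_nL\big)
\end{equation}
for all $z_1,\dots,z_n\in[0,T]\times D$ and all weights. Then the minimax risk over designs of size $n$ in $[0,T]\times D$ is at least $c/(nK)$.
\end{lemma}

\pf{Proof}
{\it Step 1: the prior.} By density, $\mathcal X$ contains a ball centred at some $\xi^*\in C_c^\infty(0,1)$. Let
\[
\xi=\xi^*+b\sum_{k=1}^{m+1}k^{-3}N_ke_k,
\]
where the $N_k$ are independent standard normal variables, independent of the noise. Since $\|e_k\|_{H^1_0}\le Ck$, we can fix $b>0$, independently of $n$, such that $\xi$ leaves the ball with probability at most $1/8$. Under this prior, $Y$ is a Gaussian field for each $\gamma$. We realize these fields with the same $N_k$ and $w_k$. From $|\xi^*|\le C\rho$ and $|\phi_k|\le\sqrt2k\rho$ we get
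\begin{equation}\label{u}
|u(s,y)|\le C\Big(1+\sum_{k\le m+1}k^{-2}|N_k|\Big)\rho(y).
\end{equation}

{\it Step 2: fixed points.} Let $z_1,\dots,z_n\in[0,T]\times D$ be distinct, and let $W=\sum_i\tilde a_iY_{t_i}(y_i)$ with fixed $\tilde a\in\mathbb R^n$. For a given $\gamma\in\Gamma$, define $\psi$, $\mu_k$ and $L$ with the weights $a_i=\tilde a_ie^{\gamma t_i}$. Then
\begin{equation}\label{var}
{\rm Var}\,W=\epsilon^2\iint e^{-2\gamma s}\psi^2+b^2\sum_{k\le m+1}k^{-6}\mu_k^2\ge c\big(\epsilon\|\psi\|+(m+1)^{-3}\beta_nL\big)^2 .
\end{equation}
This variance is positive if $\tilde a\ne0$. Indeed, $\|\psi\|>0$ if some $a_i\ne0$ has $t_i>0$. Otherwise $L>0$, by polynomial interpolation at $n\le m+1$ points.

The coordinate process $x_k(t)=\int Y_t\phi_k\,dy$ satisfies $\partial_\gamma x_k(t)=\int_0^te^{-\lambda_k(t-s)}x_k(s)ds$. Thus, in mean square,
\[
\partial_\gamma W=\iint e^{-\gamma s}\psi\,(u+\epsilon Z).
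\]
By (\ref{u}), the bound $E\iint Z^2\le C$, (\ref{K}) and (\ref{var}),
\[
\{E(\partial_\gamma W)^2\}^{1/2}\le C\iint|\psi|\rho+C\epsilon\|\psi\|\le K'({\rm Var}\,W)^{1/2},\qquad K'=CK .
\]
Let $\bar x$ and $\Sigma$ be the mean and the covariance matrix of $(Y_{t_i}(y_i))_{i\le n}$. It follows that for all $\tilde a\in\mathbb R^n$,
\begin{equation}\label{der}
|\tilde a^\top\partial_\gamma\bar x|\le K'(\tilde a^\top\Sigma\tilde a)^{1/2},\qquad
|\tilde a^\top(\partial_\gamma\Sigma)\tilde a|\le2K'\,\tilde a^\top\Sigma\tilde a .
\end{equation}

{\it Step 3: sequential designs.} Condition on the random seed. We may assume that no point is repeated, because a repeated point can be replaced by a new one without loss of information. Given the first $i-1$ observed values, the points $z_1,\dots,z_i$ are determined. By induction on $i$, the conditional law of the field is then its Gaussian conditional law given those values at the fixed points $z_1,\dots,z_{i-1}$. Multiplying the conditional densities, we see that the density $p_\gamma(x)$ of the observed vector is the $N(\bar x,\Sigma)$ density at $x$, where $\bar x$ and $\Sigma$ are computed at the points selected by $x$. These points do not depend on $\gamma$.

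The quadratic form $q=(x-\bar x)^\top\Sigma^{-1}(x-\bar x)$ is the sum of the squares of the $n$ successive standardized prediction errors, so $E_\gamma q=n$. With $\tilde a=\Sigma^{-1}(x-\bar x)$, (\ref{der}) gives
\[
|\partial_\gamma\log p_\gamma(x)|=\Big|\tilde a^\top\partial_\gamma\bar x+\tfrac12\tilde a^\top(\partial_\gamma\Sigma)\tilde a-\tfrac12{\rm tr}(\Sigma^{-1}\partial_\gamma\Sigma)\Big|\le K'(\sqrt q+q+n).
\]
Hence $\int|\partial_\gamma p_\gamma|\,dx\le3nK'$.

Choose $\gamma_1,\gamma_2\in\Gamma$ at distance $h=\min\{|\Gamma|,1/(6nK')\}\ge c/(nK)$. The total variation distance between the two laws of the data, including the seed, is at most $1/4$. For any estimator, the event $|\hat\gamma-\gamma_j|\ge h/2$ therefore has probability at least $3/8$ under $\gamma_j$ for some $j\in\{1,2\}$. After removing the prior mass outside the ball, we find $\xi\in\mathcal X$ for which this probability is at least $1/4$. The maximal risk is thus at least $h/8$.
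\qed

\pf{Proof of Theorem~\ref{th1}(i)}
Write $r_n=r_n(\epsilon)$ and note that $r_n\le1$. Since $m+1/4=(8n-7)/4$,
\begin{equation}\label{bal}
\beta_n\tau_n^{m-1}\le r_n,\qquad\text{with equality if }\tau_n<1 .
\end{equation}
Put $\sigma=(C_0m^4)^3\tau_n$, so that $\sigma^{5/4}\le Cn^{15}\epsilon/r_n$. If $\sigma>1$, then $\iint|\psi|\rho\le\sqrt T\|\psi\|\le\sqrt T\sigma^{5/4}\|\psi\|$. If $\sigma\le1$, then $\tau_n<1$ and we apply Proposition~\ref{prop}. From $3n(m+1)^3\le C_0m^4$ and $m+1\le3(m-1)$ we get
\[
3n(C_0m^4)^m\sigma^{1-m}\le(m+1)^{-3}\tau_n^{1-m}=(m+1)^{-3}\beta_n/r_n .
\]
In both cases (\ref{K}) holds with $K=Cn^{16}/r_n$, and Lemma~\ref{l3} gives the claim.
\qed

\subsection{The upper bound and the threshold}

The $k$-th coefficient of $Z_t$ has variance at most $Ck^{-2}$, and its increment over $[s,t]$ has variance at most $C\min\{t-s,k^{-2}\}$. Summation over $k$ gives
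\begin{equation}\label{Z}
EZ_t(y)^2\le C\rho(y),\qquad E(Z_t(y)-Z_s(y'))^2\le C(|t-s|^{1/2}+|y-y'|).
\end{equation}
Consider an estimator of the form (\ref{est}) with $0<\tau\le1$ and any statistics $V_0,V_1$ such that $EV_1\ge c$. By minimality, $|e^{\hat\gamma\tau}-e^{\gamma\tau}||V_1|\le2|V_0-e^{\gamma\tau}V_1|$. Since $c\le|V_1|+|V_1-EV_1|$ and $\Gamma$ is bounded,
\begin{equation}\label{mc}
E|\hat\gamma-\gamma|\le C\tau^{-1}E|V_0-e^{\gamma\tau}V_1|+CE|V_1-EV_1| .
\end{equation}

\pf{Proof of Theorem~\ref{th1}(ii)}
Condition [B2] gives $EV_1\ge c$. Regard $\nu_\tau$ as a measure in $x=\cos\pi y$, with nodes $x_j=\cos\pi y_j$, and put $\Pi(x)=\prod_{j=1}^{n-1}(x-x_j)$. We use two standard facts about Gaussian quadrature (Gautschi, 2004, Chapter 1). First, $\Pi$ has the least $L^2(\nu_\tau)$-norm among monic polynomials of degree $n-1$. Second, if $f\in C^m(-1,1)$ and $Q$ is its Hermite interpolant at the nodes, then $\sum_jp_jf(x_j)=\int Q\,d\nu_\tau$ and
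\begin{equation}\label{her}
f(x)-Q(x)=\frac{f^{(m)}(x')}{m!}\Pi(x)^2\qquad\text{for some }x'=x'(x)\in(-1,1).
\end{equation}
We also use $G_\tau(y_0,y)\le g_\tau(y-\sqrt\tau)$, $\rho(y)\le\pi y$ and $\rho(y_0)\ge2\sqrt\tau$.

For the noise, take $f(x)=(1-x^2)^{-1/4}$. Its even derivatives are non-negative, so $Q\le f$ by (\ref{her}). Hence
\[
\sum_jp_j\rho(y_j)^{-1/2}\le\int\rho^{-1/2}d\nu_\tau\le C\tau^{-1/2}\int_{\mathbb R}|y|^{1/2}g_\tau(y-\sqrt\tau)\,dy\le C\tau^{-1/4}.
\]
By (\ref{Z}), $E|V_i-EV_i|\le C\epsilon\tau^{-1/4}$ for $i=0,1$.

For the bias, take
\[
f(x)=\frac{u(T-\tau,y)}{\rho(y)}=\sqrt2\sum_{k\ge1}\xi_ke^{-\lambda_k(T-\tau)}U_{k-1}(x),
\]
where $U_{k-1}$ is the Chebyshev polynomial of the second kind. Since $u(T,\cdot)=e^{\gamma\tau}G_\tau u(T-\tau,\cdot)$,
\[
E(V_0-e^{\gamma\tau}V_1)=e^{(\gamma-\omega)\tau}\Big(\int f\,d\nu_\tau-\sum_jp_jf(x_j)\Big).
\]
The derivative $U_{k-1}^{(m)}$ vanishes for $k\le m$. For $k>m$, its maximal modulus on $[-1,1]$ is $U_{k-1}^{(m)}(1)=2^mm!\binom{k+m}{2m+1}\le2^{k+2m}m!$. As the $\xi_k$ are uniformly bounded and $T-\tau\ge T/2$,
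\[
\|f^{(m)}\|_\infty/m!\le C8^me^{-\omega(m+1)^2(T-\tau)} .
\]
Moreover, $1-x\le\pi^2y^2/2$ gives
\[
\int\Pi^2d\nu_\tau\le\int(1-x)^md\nu_\tau\le C^m\tau^{-1/2}\int_{\mathbb R}|y|^{2m+1}g_\tau(y-\sqrt\tau)\,dy\le(Cm\tau)^m .
\]
By (\ref{her}) and (\ref{mc}), there is $C_2\ge1$ such that for all $0<\tau\le\min\{T/2,1/4\}$,
\begin{equation}\label{up}
\sup_{\theta_0,\xi}E|\hat\theta_0-\theta_0|\le C\epsilon\tau^{-5/4}+(C_2m)^m\tau^{m-1}e^{-\omega(m+1)^2(T-\tau)} .
\end{equation}
Take $\tau=c_0n^{-2}\tau_n$ with $c_0=\min\{T/2,(2C_2)^{-2}\}$. The first term is at most $Cn^{5/2}r_n$. We have $(C_2m)^m\le(2C_2n)^{2(m-1)}$ and $(m+1)^2\tau\le1$. The second term is thus at most $e^\omega\beta_n\tau_n^{m-1}$, which is at most $e^\omega r_n$ by (\ref{bal}).
\qed

\pf{Proof of Corollary~\ref{cor}}
Recall that $\log(1/\epsilon)=4\omega Tn_\epsilon^2$. If $n\le(1-\kappa)n_\epsilon$, then $\beta_n\ge\epsilon^{1-\kappa}$. Theorem~\ref{th1}(i) gives
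\[
R_n(\epsilon)/\epsilon\ge c\,n_\epsilon^{-17}\exp(5\kappa\omega Tn_\epsilon/2)\to\infty .
\]
This part uses only [B1]. If $n\ge(1+\kappa)n_\epsilon$, apply (\ref{up}) with a fixed $\tau$ so small that $T-\tau>T/(1+\kappa)^2$. The second term is at most $\epsilon\exp(-cn^2+Cn\log n)$, so $R_n(\epsilon)=O(\epsilon)$.

Finally, fix $\xi\in\mathcal X$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of the whole field under $\gamma$ and $\gamma+h$ is $h^2E\iint Y^2/(2\epsilon^2)\le Ch^2/\epsilon^2$. Pinsker's inequality and the two-point argument at the end of Lemma~\ref{l3} give $R_n(\epsilon)\ge c\epsilon$ for all $n$.
\qed

\subsection{Proof of Theorem~\ref{th2}}

In this subsection the constants may depend on $n$ and $\delta$.

{\it Lower bound.} Let all $y_i$ lie in $[\delta,1-\delta]$, and put $I=[\delta/2,1-\delta/2]$. For $0<y<y'<\delta$, a Brownian motion with generator $\theta_2\partial_y^2$ started at $y$ must pass through $y'$ before it reaches any $y_i$. Let $\chi$ be the sub-probability law of its hitting time of $y'$, on the event that it hits $y'$ before $0$. The strong Markov property and the symmetry of $G_t$ give $\psi(s,y)=\int\psi(s+h,y')\chi(dh)$. Hence $\int_0^T|\psi(s,y)|ds$ is non-decreasing in $y\in(0,\delta)$. The same argument applies at the other endpoint, and so
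\[
\iint|\psi|\rho\le2\int_0^T\!\!\int_I|\psi| .
\]

On $I$ we have $\rho\ge\delta$ and $\Delta_\ell\ge\delta\sqrt\ell$. Let $\sigma\in(0,1]$ and let $s$ be regular. If $\ell(s)\ge\sigma$, Lemma~\ref{l2} gives $\int_I|\psi(s,y)|dy\le C\ell(s)^{1-n}L$. If $\ell(s)<\sigma$, we use Lemma~\ref{l1} on $\{d_s\ge\sqrt\sigma\}$. The rest of $I$ has length at most $C\sqrt\sigma$, so
\[
\int_I|\psi(s,y)|\,dy\le C\sigma^{1-n}L+C\sigma^{1/4}\|\psi(s,\cdot)\|_{L^2}.
\]
Since $n\ge3$, integration in $s$ yields
\[
\iint|\psi|\rho\le C\sigma^{2-n}L+C\sigma^{3/4}\|\psi\| .
\]
With $\sigma=\epsilon^{4/(4n-5)}$, this is (\ref{K}) with $K=C\epsilon^{-(4n-8)/(4n-5)}$. Lemma~\ref{l3} gives the lower bound.

{\it Upper bound.} Let $\zeta_j$ and $p_j$, $1\le j\le n-1$, be the nodes and weights of the Gaussian quadrature rule for $N(0,1)$. For small $\tau$, use (\ref{est}) with
\[
V_0=Y_T(1/2),\qquad V_1=\sum_jp_jY_{T-\tau}\big(1/2+\sqrt{2\theta_2\tau}\,\zeta_j\big).
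\]
All points lie in $[\delta,1-\delta]$, and $EV_1\ge c$ by [B2]. The sine series extends $u(T-\tau,\cdot)$ to $\mathbb R$ with a uniformly bounded $m$-th derivative, and
\[
u(T,1/2)=e^{\gamma\tau}\int_{\mathbb R}u(T-\tau,1/2+y)g_\tau(y)\,dy .
\]
The rule is exact up to degree $m-1$, so Taylor's formula gives $|E(V_0-e^{\gamma\tau}V_1)|\le C\tau^{n-1}$. By (\ref{Z}) and $\sum_jp_j=1$, the standard deviation of $V_0-e^{\gamma\tau}V_1$ is at most $C\epsilon\tau^{1/4}$, and that of $V_1$ is at most $C\epsilon$. Now (\ref{mc}) bounds the risk by $C(\tau^{n-2}+\epsilon\tau^{-3/4})$. Take $\tau=c\epsilon^{4/(4n-5)}$.
\qed

\subsection{Proof of Theorem~\ref{th3}}

For the lower bounds, fix $(\theta_1,\theta_2)=(\theta_1^*,\theta_2^*)$. Then [B1] holds, and Theorem~\ref{th1}(i) and the first part of the proof of Corollary~\ref{cor} apply.

For the upper bounds, note that (\ref{Z}) holds uniformly on $\mathcal U$. Let $v(t,y)=EX_t(y)$, and write $v^*$ for this function at $(\theta^*,\xi^*)$. For every $t_0\in(0,T)$, the functions $v^*,\partial_yv^*,\partial_y^2v^*$ are linearly independent on $(t_0,T)\times(0,1)$. Indeed, suppose that $Q(\partial_y)v^*=0$ there, with $\deg Q\le2$. Uniqueness of Dirichlet series gives $Q(\partial_y)e_k=0$ whenever $\xi_k^*\ne0$. Then $Q(-\eta/2\pm\sqrt{-1}\,\pi k)=0$ for two values of $k$, so $Q=0$.

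(i) Choose three points $\bar z_l\in(T/2,T)\times(0,1)$ at which the matrix $J=(\partial_y^jv(\bar z_l))_{1\le l\le3,\,0\le j\le2}$ is invertible for $v=v^*$. For small $r_0$, $J^{-1}$ is bounded on $\mathcal U$. The equation $\partial_tv=A_\theta v$ says that $b:=(\partial_tv(\bar z_l))_l$ equals $J\theta$.

Around each $\bar z_l=(t,y)$, observe $X$ at $(t,y+jh)$, $|j|\le k$, and at $(t-jh^2,y)$, $1\le j\le k$. This uses $9k+3$ points. Estimate $v$ by $X$, its two space derivatives by the central difference formulas on $2k+1$ points, and its time derivative by the backward formula on $k+1$ points. Call the resulting estimates $\hat J$ and $\hat b$. Their biases are $O(h^{2k})$. The weights of each difference formula are $O(h^{-2})$ and sum to zero, so (\ref{Z}) shows that the standard deviations are $O(\epsilon h^{-3/2})$.

Let $\hat\theta$ minimize $|\hat b-\hat J\vartheta|$ over $|\vartheta-\theta^*|\le r_0$. Then
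\[
|J(\hat\theta-\theta)|\le2\sup_\vartheta|(\hat b-b)-(\hat J-J)\vartheta| ,
\]
so the risk is at most $C(h^{2k}+\epsilon h^{-3/2})$. The choice $h=\epsilon^{2/(4k+3)}$ gives the exponent $4k/(4k+3)=1-27/(4n+15)$.

(ii) Fix $t_0<T$ with $(1+\kappa/2)^2t_0>T$, and put $M=n-2$. For a parameter $\vartheta$, a continuous function $f$ and $t>t_0$, define
\[
\Phi_M(\vartheta,f)(t,y)=\sum_{k=1}^{M-1}e^{-\lambda_k(t-t_0)}e_k(y)\,\frac1M\sum_{j=1}^{M-1}f(j/M)\,e^{\eta j/(2M)}\phi_k(j/M),
\]
with $\lambda_k,e_k,\eta$ evaluated at $\vartheta$. The inner average is the approximate coordinate used by Kaino and Uchida (2021). The limit $\Phi_\infty(\vartheta,f)$ as $M\to\infty$ solves $\partial_t\Phi=A_\vartheta\Phi$ with Dirichlet conditions, starting from $f$ at time $t_0$.

Let $f^*=v^*(t_0,\cdot)$. Differentiating this equation in $\vartheta$ gives
\[
(\partial_t-A_{\theta^*})\,\partial_{\vartheta_j}\Phi_\infty(\theta^*,f^*)=\partial_y^jv^*,\qquad j=0,1,2 .
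\]
The three derivatives $\partial_{\vartheta_j}\Phi_\infty(\theta^*,f^*)$ are therefore linearly independent. Choose three points $\bar z_l\in(t_0,T)\times(0,1)$ at which their values form an invertible matrix $J$. From now on, $\Phi_M$ denotes the vector of values at these points.

By dominated convergence, $\partial_\vartheta\Phi_M(\vartheta,f)\to J$ as $M\to\infty$, $\vartheta\to\theta^*$ and $\|f-f^*\|_\infty\to0$ jointly. Hence, for small $r_0$ and large $M$,
\begin{equation}\label{inj}
|\Phi_M(\vartheta,v(t_0,\cdot))-\Phi_M(\theta,v(t_0,\cdot))|\ge c|\vartheta-\theta|
\end{equation}
for all $(\theta,\xi)\in\mathcal U$ and $|\vartheta-\theta^*|\le r_0$. We also have
\begin{equation}\label{bd}
\sup_\vartheta|\Phi_M(\vartheta,f)|\le\frac CM\sum_{j=1}^{M-1}|f(j/M)| .
\end{equation}
By the discrete orthogonality of $\phi_1,\dots,\phi_{M-1}$, the map $\Phi_M(\theta,\cdot)$ propagates the first $M-1$ modes exactly. With (\ref{bd}), this gives
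\begin{equation}\label{bias}
|\Phi_M(\theta,v(t_0,\cdot))-(v(\bar z_l))_l|\le Ce^{-\omega M^2t_0}.
\end{equation}

Observe $X$ at the $n$ points $(t_0,j/M)$, $1\le j<M$, and $\bar z_1,\bar z_2,\bar z_3$. Let $\hat\theta$ minimize $|\Phi_M(\vartheta,X_{t_0})-(X(\bar z_l))_l|$ over $|\vartheta-\theta^*|\le r_0$. By minimality, (\ref{inj})--(\ref{bias}) and (\ref{Z}),
\[
E|\hat\theta-\theta|\le C\big(\epsilon+e^{-\omega M^2t_0}\big)\qquad\text{uniformly on }\mathcal U .
\]
Decrease $r_0$ so that $(1+\kappa/2)^2(\theta_2^*-r_0)t_0>\theta_2^*T$. For $n\ge(2+\kappa)n_\epsilon$ and small $\epsilon$, we then have $\omega M^2t_0\ge\log(1/\epsilon)$ on $\mathcal U$, and the risk is $O(\epsilon)$.
\qed

\section*{References}
\begin{description}
\item Altmeyer, R., Tiepner, A.\ and Wahl, M.\ (2024). Optimal parameter estimation for linear SPDEs from multiple measurements. {\it Annals of Statistics}, {\bf 52}. arXiv:2211.02496.

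\item Barrow, D.\ L.\ (1976). Existence of Gauss interpolation formulas for the one-dimensional heat equation. {\it Mathematics of Computation}, {\bf 30}, 24--34.

\item Barrow, D.\ L.\ (1977). Gauss interpolation formulas and totally positive kernels. {\it Mathematics of Computation}, {\bf 31}, 984--993.

\item Bibinger, M.\ and Trabs, M.\ (2020). Volatility estimation for stochastic PDEs using high-frequency observations. {\it Stochastic Processes and their Applications}, {\bf 130}, 3005--3052.

\item DeVore, R.\ and Zuazua, E.\ (2014). Recovery of an initial temperature from discrete sampling. {\it Mathematical Models and Methods in Applied Sciences}, {\bf 24}, 2487--2501.

\item Gautschi, W.\ (2004). {\it Orthogonal Polynomials: Computation and Approximation}. Oxford University Press.

\item Hildebrandt, F.\ and Trabs, M.\ (2021). Parameter estimation for SPDEs based on discrete observations in time and space. {\it Electronic Journal of Statistics}, {\bf 15}, 2716--2776.

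\item Kaino, Y.\ and Uchida, M.\ (2021). Adaptive estimator for a parabolic linear SPDE with a small noise. {\it Japanese Journal of Statistics and Data Science}, {\bf 4}, 513--541. arXiv:2008.05353.

\item Kalai, A.\ T., Moitra, A.\ and Valiant, G.\ (2010). Efficiently learning mixtures of two Gaussians. {\it Proceedings of the 42nd ACM Symposium on Theory of Computing}, 553--562.

\item Karlin, S.\ (1968). {\it Total Positivity, Volume I}. Stanford University Press.

\item Karlin, S.\ and McGregor, J.\ (1959). Coincidence probabilities. {\it Pacific Journal of Mathematics}, {\bf 9}, 1141--1164.

\item Katz, R., Batenkov, D.\ and Giordano, G.\ (2025). Separation-free exponential fitting with structured noise, with applications to inverse problems in parabolic PDEs. arXiv:2512.14301.

\item Pasemann, G.\ and Rei\ss, M.\ (2025). Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

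\item Steinerberger, S.\ (2018). Quantitative projections in the Sturm oscillation theorem. arXiv:1804.05779.

\item Tonaki, Y., Kaino, Y.\ and Uchida, M.\ (2022). Parameter estimation for a linear parabolic SPDE model in two space dimensions with a small noise. arXiv:2206.10363.

\item Tonaki, Y., Kaino, Y.\ and Uchida, M.\ (2026). Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162.

\item Traub, J.\ F., Wasilkowski, G.\ W.\ and Wo\'zniakowski, H.\ (1988). {\it Information-Based Complexity}. Academic Press.
\end{description}

\end{document}
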